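# The Price of Approximate Sparsity: Tight Query Bounds for High-Dimensional Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that, at every point, the $s$ largest partial derivatives of an $L$-smooth function $f:\mathbb R^d\to\mathbb R$ carry at least a $\rho$ fraction of $\|\nabla f\|^2$. Qiu and Tong (2024) introduced this assumption with the gradient estimator GraCe. They asked for a lower bound, and whether earlier steps can make later steps cheaper. Let $T=L\Delta/\varepsilon^2$, where $\Delta$ is the initial gap. Their analysis finds an $\varepsilon$-stationary point from $O(s\rho^{-3}T\log\log\frac ds)$ function values. We show that the optimal number is
$$\Theta\big(s\,\rho^{-3/2}\log(1/\rho)\,T\big)$$
for small $\rho$, over a wide range of accuracies and high dimensions. The upper bound recovers gradient differences instead of gradients. It holds for all parameters once $\log\log\frac ds$ is added to $\log\frac1\rho$. The lower bound covers all randomized algorithms with exact function values and unrestricted queries, and its instances satisfy the sparsity assumption on all of $\mathbb R^d$.

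**Table 1.** Total queries for finding an $\varepsilon$-stationary point.

| Type | Source | Queries | Range |
|---|---|---|---|
| Upper | GraCe (Qiu & Tong, 2024) | $s\rho^{-3}\,T\log\log\frac ds$ | all |
| Upper | **Theorem 3.2** | $s\rho^{-3/2}\,T\,(\log\frac2\rho+\log\log\frac{4d}s)$ | all |
| Lower | implied by Xia & Yuan (2026) | $s\rho^{-1}\,T$ | $T\log T\le cs/\rho$ |
| Lower | **Theorem 4.3** | $s\rho^{-3/2}\,T\log\frac1\rho$ | $\rho\le\rho_0$, $\ T\le e^{c\sqrt{s/\rho}}$, $\ d\ge(sT/\rho)^C$ |

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth, possibly nonconvex, and accessible only through its values. In this setting, called zeroth-order optimization (ZOO), a full gradient costs $d$ queries. High-dimensional ZOO avoids that cost by assuming that a few coordinates carry much of the gradient (Wang et al., 2018; Cai et al., 2022).

Qiu and Tong (2024) weakened the earlier assumptions to a single condition: the top $s$ coordinates hold a $\rho$ fraction of the squared gradient norm. Their estimator GraCe uses $O(s\log\log\frac ds)$ queries per step when $\rho$ is treated as a constant.

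Every function satisfies this condition with $\rho=s/d$, so its usefulness depends on how the cost grows as $\rho$ decreases. With their parameter $\alpha$ set to $\rho/2$, the proofs of Qiu and Tong use $O(s/\rho)$ groups per step and $O(T/\rho^2)$ steps. This gives the exponent $3$ in Table 1. In the other direction, every function of $\lfloor s/\rho\rfloor$ variables satisfies the condition. The dense lower bound of Xia and Yuan (2026) therefore gives the exponent $1$.

We show that the correct exponent is $3/2$. Our contributions are the following.

- **Memory gives a polynomial saving.** We track the large gradient coordinates along the trajectory. The method takes $O(T/\rho)$ steps at an amortized cost of $s/\sqrt\rho$ queries each, up to logarithms.
- **A matching lower bound.** No algorithm improves the dependence on $s$, $\rho$ or $T$, including the factor $\log(1/\rho)$. For fixed small $\rho$, GraCe is within $O(\log\log\frac ds)$ of optimal throughout the range of the lower bound.
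- **Instances that are sparse everywhere.** The usual hard functions have dense gradients at some points. We construct hard functions that satisfy the assumption even at points that no efficient algorithm can find.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $\|g\|_{(s)}:=\max_{|I|\le s}\|g_I\|$ is the top-$s$ norm. We write $1_J$ for the indicator vector of a set $J$, and $\langle u\rangle:=\sqrt{1+\|u\|^2}$. The letters $c,C$ denote positive absolute constants that may change between lines. Auxiliary symbols are local to the proof that defines them.

A function is *$C$-regular* if it is bounded by $C$ in absolute value, is $C$-Lipschitz, and has a $C$-Lipschitz gradient.

### 2.2 Assumptions

We use the four assumptions of Qiu and Tong, with the origin as the initial point.

**Assumption 1.** $\|\nabla f(x)\|_{(s)}^2\ge\rho\|\nabla f(x)\|^2$ for every $x\in\mathbb R^d$.

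**Assumption 2.** $f(0)-\inf f\le\Delta$.

**Assumption 3.** $f$ is $L_0$-Lipschitz.

**Assumption 4.** $\nabla f$ is $L$-Lipschitz.

The upper bound does not use Assumption 3. The lower bound holds for every $L_0\ge\sqrt{L\Delta}$, which we assume from now on.

Put $T:=L\Delta/\varepsilon^2\ge1$. Let $Q$ be the least query budget with which a randomized algorithm, for every such $f$, outputs a point with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$. Answers are exact real numbers, and the output need not have been queried.

## 3 Upper Bound: Tracking the Gradient

Section 3.1 treats one gradient, and Section 3.2 treats a trajectory. All proofs are in Appendix A.

### 3.1 Base case: A single gradient

**Lemma 3.1.** *Let $h$ be $2L$-smooth and let $g=\nabla h(0)$. Let $\Gamma\ge\|g\|$, $0<\theta\le\Gamma$ and $0<\delta<1/2$, and put $n=\Gamma^2/\theta^2$. There is a procedure $\mathrm{Recover}(h,\Gamma,\theta,\delta)$ that makes*
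$$O\big(n\log(1/\delta)+n\log\log(4+d/n)\big)$$
*queries in expectation and, with probability at least $1-\delta$, returns $\hat g$ with*
$$\|\hat g-g\|_{(s)}\le\sqrt s\,\theta+\delta\Gamma .$$

### 3.2 General case: A moving gradient

The cost in Lemma 3.1 is quadratic in the norm of the vector. The difference between two nearby gradients is therefore much cheaper to recover than either gradient. Algorithm 1 recovers one gradient and then only differences over dyadic time intervals. It obtains about $\rho^{-1/2}$ descent steps for a constant times the price of the first.

> **Algorithm 1** (one epoch, started at $x_0$)
>
> 1. From $O(1)$ random finite differences, compute $G$ with $G/2\le\|\nabla f(x_0)\|\le G$ (with constant probability). If $G\le\varepsilon$, return $x_0$.
> 2. Let $K$ be the power of two in $[\rho^{-1/2},2\rho^{-1/2})$. Put $\eta=\sqrt\rho\,G/(8L)$, $\delta=\sqrt\rho/200$ and $\theta=\sqrt{\rho/s}\,G/100$.
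> 3. Set $\hat g_0=\mathrm{Recover}(f(x_0+\cdot),G,\theta,\delta)$.
> 4. For $t=0,\dots,K-1$:
>    - If $t\ge1$, let $2^l$ be the largest power of two dividing $t$. Put $t^-=t-2^l$ and $b=2^l/K$, and set
>    $$\hat g_t=\hat g_{t^-}+\mathrm{Recover}\big(f(x_t+\cdot)-f(x_{t^-}+\cdot),\ bG,\ b^{1/3}\theta,\ \delta\big).$$
>    - Keep the $s$ largest entries of $\hat g_t$ and normalize to get $v_t$ (zero if $\hat g_t=0$). Set $x_{t+1}=x_t-\eta v_t$.
> 5. Return whichever of $x_0,x_K$ has the smaller value.

**Theorem 3.2.** *For all $1\le s\le d$ and $0<\rho\le1$,*
$$Q\le C\,s\rho^{-3/2}\Big(\log\frac2\rho+\log\log\frac{4d}s\Big)T .$$

## 4 Lower Bound

In this section $\tau$ is a small parameter, eventually a constant multiple of $\sqrt\rho$. Section 4.1 builds a bounded function that is expensive to pass. Section 4.2 arranges $\Theta(T)$ independent copies in series.

### 4.1 Base case: One lock

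We first describe the idea informally. A *lock* has $1/\tau$ stages. Each stage hides about $s/\tau$ coordinates of slope $\tau/\sqrt s$ inside fresh dense noise of norm about one. It can be passed only when all but $O(s)$ of these coordinates have been located, which takes $s\tau^{-2}\log(1/\tau)$ queries.

The difficulty is Assumption 1. The coordinate that opens the next stage must also switch on fresh noise, since otherwise taking differences would remove the noise. At some points, switching on the noise then cancels that coordinate's own slope, and no large coordinate remains.

We repair this with an *escape coordinate*, which can undo the change in the noise. The two partial derivatives cannot both be small. To stop the algorithm from using the escape coordinate, we hide it among many decoys that also change the noise.

**Lemma 4.1.** *There are absolute constants $\tau_0,c_1,C_1>0$ with the following property. For $\tau\le\tau_0$, $s\ge1$ and $R\ge1$, there is a random pair $V:\mathbb R^n\to\mathbb R$, $p:\mathbb R^n\to[0,1]$, with $n\le(sR/\tau)^{C_1}$, such that:*

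- **(L1)** *$V$ and $p$ are $C_1$-regular.*
- **(L2)** *Call $v$ a* test vector at $z$ *if it has at most $2s$ nonzero entries, $\|v\|\le1$, and $|\langle v,z\rangle|\le C_1\tau^{-2}$. Whenever $p(z)<1$ and $0\le\beta\le6$, some test vector at $z$ satisfies $\langle\nabla V(z)+\beta\nabla p(z),v\rangle\ge c_1\tau$.*
- **(L3)** *For some integer $N_0=\Theta(s\tau^{-3}\log\frac1\tau)$, any algorithm that makes $N_0$ queries to $V$ in the ball $\|z\|\le R$ queries a point with $p>0$ with probability at most $1/20$.*

Properties (L1) and (L2) hold for every realization.

### 4.2 General case: Many locks

An additive chain of locks would have a dense gradient wherever many locks are active at once. We instead place the locks at the leaves of a binary tree of smooth switches. The switches use so few variables that any large gradient in those variables is automatically approximately sparse.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $M=2^h\ge2$, $N=MN_0/2$ and $m_0=\lceil8\ln(100NM)\rceil$. There is a random function $F(u,z)$ on $\mathbb R^{(h+1)m_0}\times\mathbb R^n$ such that:*

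- **(T1)** *$F$ is $C$-smooth, $\|\nabla F\|\le C\sqrt M$, $\|\nabla_zF\|\le C$, and $|F-\langle\nabla_uF,u\rangle|\le CM$.*
- **(T2)** *At every point, either $\|\nabla_uF\|\ge1/16$, or $\langle\nabla_zF,v\rangle\ge c_1\tau$ for a test vector $v$ at $z$.*
- **(T3)** *Any algorithm that makes $N$ queries with $\|z\|\le R$ queries a point with $F\le0$ with probability at most $0.11$.*

A perspective transform removes the restriction $\|z\|\le R$ while preserving the large coordinates. This yields the main result.

**Theorem 4.3.** *There are absolute constants $\rho_0,c,C>0$ such that, if $\rho\le\rho_0$, $\ C\le T\le\exp(c\sqrt{s/\rho})$ and $d\ge(sT/\rho)^C$, then*
$$Q\ge c\,s\rho^{-3/2}\log(1/\rho)\,T .$$

Combining this with Theorem 3.2 determines the complexity up to absolute constants.

**Corollary 4.4.** *If also $d\le s\,e^{1/\rho}$, then $Q=\Theta\big(s\rho^{-3/2}\log(1/\rho)\,L\Delta/\varepsilon^2\big)$.*

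## 5 Related Work

### 5.1 High-dimensional zeroth-order optimization

Wang et al. (2018), Cai et al. (2022) and Qiu and Tong (2024) estimate gradients by sparse recovery. Reuse of earlier gradient information appears, for example, in Cai et al. (2022) and Liang et al. (2026). We know of no earlier optimal bound under Assumption 1.

Algorithm 1 combines two known ideas. Estimating gradient differences is the principle of SPIDER (Fang et al., 2018). Dyadic accumulation comes from continual counting (Dwork et al., 2010), and heavy-hitter sketches are used to maintain slowly changing vectors in interior-point methods (van den Brand et al., 2020).

### 5.2 Lower bounds for stationary points

Our lock is modeled on the zero-chain of Carmon et al. (2020). Arjevani et al. (2023) proved that SPIDER is optimal for stochastic gradient oracles. Here the noise must instead be part of one fixed function that satisfies Assumption 1.

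The closest lower bound is that of Xia and Yuan (2026), who prove $\Omega(dT)$ for exact values when $d\ge CT\log T$. They also use stagewise simulation and, for stochastic oracles, Gaussian feature fields. Wu et al. (2026) use a hierarchy with separate variables at each level to obtain lower bounds in logarithmic dimension, and our tree shares that feature. Neither paper imposes gradient sparsity.

### 5.3 Compressed sensing

Lemma 3.1 uses the one-sparse routine of Indyk et al. (2011) and two-level hashing in the style of Nakos et al. (2018). It absorbs finite-difference errors with a Gaussian perturbation, as Price and Woodruff (2013) do for rounding errors. Lower bounds for a single vector are due to Arias-Castro et al. (2013), Price and Woodruff (2013), and Kamath and Price (2019).

In Lemma A.3, the change of measure follows Castro (2014), and the trace bound is a vector-valued relative of an inequality of Vybíral (2020). The first step of Lemma A.1 adapts the annihilation idea behind Turán's (1984) estimates for exponential sums.

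## 6 Concluding Remarks

Under approximate gradient sparsity, memory reduces the cost of ZOO by a polynomial factor in $1/\rho$. Tracking gradient differences is an optimal way to use it in the range of Corollary 4.4. The results are theoretical, and the constants have not been optimized. Three questions are not settled here.

- **The double logarithm.** When $\log\log(d/s)\gg\log(1/\rho)$, our bounds differ by the ratio of these quantities. In particular, we do not decide whether GraCe's double logarithm is needed at constant $\rho$.
- **Moderate dimension.** Hiding the escape coordinates takes polynomially many decoys. The complexity for $d$ close to $s/\rho$ is not determined.
- **Extreme accuracy.** Our tree needs $\log^2T\le cs/\rho$.

## Appendix A: Proofs

### A.1 Preliminaries

We use three known facts.

**Fact 1** (Indyk et al., 2011, Lemma 3.3). There are an absolute constant $C_*\ge20$ and a randomized routine that makes $O(\log\log(4n))$ adaptive linear measurements of a nonzero $g\in\mathbb R^n$. If $|g_j|\ge C_*\|g_{[n]\setminus\{j\}}\|$, it returns $j$ with probability at least $1/2$.

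**Fact 2** (rotation invariance). Observe $\zeta\sim N(0,\sigma^2I)$ through $q$ adaptive linear functionals, and let $\Pi$ project onto their span. After Gram–Schmidt, each new nonredundant observation is $N(0,\sigma^2)$ given the past. Thus $\mathbb E\|\Pi\zeta\|^2\le q\sigma^2$. Given the observations, $\Pi^\perp\zeta$ is distributed as $\Pi^\perp\zeta'$ for an independent copy $\zeta'$.

**Fact 3** (Sudakov–Fernique and Chevet; Vershynin, 2018, Chapters 7–8). Let $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$ be the Gaussian width, and let $\operatorname{rad}X=\sup_{x\in X}\|x\|$. A $C$-Lipschitz map increases width by at most a factor $C$. For a standard Gaussian matrix $B$,
$$\mathbb E\sup_{x\in X,\,y\in Y}\langle x,By\rangle\le C\big(w(X)\operatorname{rad}Y+w(Y)\operatorname{rad}X\big).$$

In lower bounds against a random instance, we fix the algorithm's coins and treat it as deterministic.

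### A.2 Proof of Lemma 3.1

First suppose that exact linear measurements of $g$ are available. Put $\delta'=c\delta^3$ and $D=\lceil n/\delta'\rceil$. The procedure has three steps.

1. Randomly partition $[d]$ into $D$ cells whose sizes differ by at most one. Two given coordinates share a cell with probability at most $1/D$.
2. Repeat the following $C\log(1/\delta')$ times. Hash the cells independently into $\lceil100n\rceil$ buckets, give the coordinates fresh random signs, and measure each bucket's signed sum. *Flag* a cell if its bucket sum has magnitude at least $\theta/2$ in most repetitions.
3. On each flagged cell, run Fact 1 and measure the returned coordinate. Stop when that coordinate has magnitude at least $\theta/20$, or after $\lceil\log_2(1/\delta')\rceil$ tries.

Let $\hat g$ agree with $g$ on the coordinates measured in step 3 and vanish elsewhere.

*Accuracy.* Let $|g_j|\ge\theta$. The rest of its cell has expected squared norm at most $\delta'\theta^2$. So it has norm below $\theta/C_*$ except with probability $C\delta'$.

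In that case, the other terms of the bucket sum have second moment at most $\theta^2/400+\theta^2/100$. By Chebyshev's and Hoeffding's inequalities, the cell is flagged except with probability $\delta'$. No other coordinate in the cell can stop step 3, so $j$ is then found except with probability $\delta'$.

The missed coordinates of magnitude at least $\theta$ therefore have expected squared norm at most $C\delta'\Gamma^2$. By Markov's inequality,
$$\|\hat g-g\|_{(s)}\le\sqrt s\,\theta+\delta\Gamma/4$$
with probability at least $1-\delta/4$.

*Cost.* Step 2 uses $O(n\log(1/\delta))$ measurements. For step 3, consider three kinds of cell.

- A cell of norm at most $\theta/10$ is flagged with probability at most $\delta'^2$. So $O(n\delta')$ such cells are flagged in expectation.
- At most $100n$ cells have larger norm. Those that satisfy the hypothesis of Fact 1 need at most two tries in expectation.
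- A cell of larger norm that violates this hypothesis has $\sum_{j\ne j'}g_j^2g_{j'}^2\ge c\theta^4$, where the sum is within the cell. The total of these sums has expectation at most $\Gamma^4/D$. So there are $O(n\delta')$ such cells in expectation.

The expected number of tries is $O(n)$, and each costs $O(\log\log(4+d/n))$.

*Finite differences.* Run this procedure, with $2\Gamma$ in place of $\Gamma$, on $g+\zeta$ with $\zeta\sim N(0,\sigma^2I)$. For small $\sigma$, we have $\|\zeta\|\le\delta\Gamma/4$ except with arbitrarily small probability.

By Fact 2, the run can be generated from the values $\langle a,g\rangle$, for at most $d$ orthonormal vectors $a$, by adding fresh $N(0,\sigma^2)$ noise to each. Replace $\langle a,g\rangle$ by $(h(\epsilon a)-h(0))/\epsilon$. Each value changes by at most $L\epsilon$, so the law of the run changes by at most $dL\epsilon/\sigma$ in total variation. There are never more than $d+1$ queries. Choosing $\sigma$ and then $\epsilon$ small gives both claims. ∎

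### A.3 Proof of Theorem 3.2

Consider an epoch with $\|\nabla f(x_0)\|>\varepsilon$, and write $g_t=\nabla f(x_t)$. Let $G$ be $\sqrt2$ times the root mean square of $C$ finite differences in standard Gaussian directions. With a small enough difference step, $G/2\le\|g_0\|\le G$ with probability at least $0.9$. Condition on this event.

Since $LK\eta\le G/4$, we have $\|g_t\|\ge G/4$ and $\|g_t-g_{t^-}\|\le bG$. Every call to Recover is therefore valid. Each uses fresh randomness, so all calls succeed with probability at least $1-K\delta\ge0.99$.

Assign $b=1$ to the initial call. The calls that contribute to $\hat g_t$ have distinct values $b\in\{1,\frac12,\frac14,\dots\}$. Hence
$$\|\hat g_t-g_t\|_{(s)}\le\sum_b\big(\sqrt s\,b^{1/3}\theta+\delta bG\big)\le\sqrt\rho\,G\Big(\frac5{100}+\frac2{200}\Big)\le\frac{\sqrt\rho\,G}{16}.$$
By Assumption 1,
$$\langle g_t,v_t\rangle\ge\|g_t\|_{(s)}-2\|\hat g_t-g_t\|_{(s)}\ge\sqrt\rho\,G/8 .$$
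By smoothness, each step decreases $f$ by at least $\rho G^2/(128L)$. The epoch therefore decreases $f$ by at least $\sqrt\rho\,\varepsilon^2/(128L)$.

A call with weight $b$ has $n=10^4b^{4/3}s/\rho\ge s$, and there are at most $1/b$ such calls. Since $\sum_bb^{1/3}<5$, the expected cost of the epoch is at most
$$Q_0=C\,\frac s\rho\Big(\log\frac2\rho+\log\log\frac{4d}s\Big).$$
Abort any epoch that exceeds $10Q_0$ queries, and return $x_0$. No epoch increases $f$. An epoch with $\|g_0\|>\varepsilon$ achieves the decrease above with probability at least $1/2$.

The expected number of epochs with $\|g_0\|>\varepsilon$ is thus at most $256T/\sqrt\rho$. Run $\lceil768T/\sqrt\rho\,\rceil$ epochs, and output the starting point of a uniformly random one. ∎

### A.4 Proof of Lemma 4.1

For a vector $y$ of any length, define the unit vectors
$$\phi(y)=\bigotimes_e(\cos y_e,\sin y_e),\qquad\Phi(y)=\phi(y)\otimes\phi(y).$$
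Let $\xi$ have independent coordinates in $\Omega=\{-2,0,2\}$, with probabilities $\frac14,\frac12,\frac14$. Then
$$\langle\Phi(y),\Phi(y')\rangle=\prod_e\cos^2(y_e-y_e')=\mathbb E\,e^{\mathrm i\langle\xi,y-y'\rangle}.\tag{1}$$

Throughout this subsection, $B$ has $D$ rows, as many columns as needed, and independent $N(0,1/D)$ entries. Its columns are parameters of the instance and do not count toward the dimension. For fixed points and real coefficients $c_t$, (1) gives
$$\operatorname{Var}\sum_tc_t\langle B\Phi(y_t),x_t\rangle=\frac1D\,\mathbb E\Big\|\sum_tc_te^{\mathrm i\langle\xi,y_t\rangle}x_t\Big\|^2.\tag{2}$$

We need three technical lemmas. The first two hide the escape coordinates, and the third bounds the cost of a stage.

**Lemma A.1.** *Let $n\ge2$ and $0<\eta<1$. Let $\mathcal V$ be the complex span of $q$ functions $\xi\mapsto e^{\mathrm i\langle\xi,y_t\rangle}x_t$ on $\Omega^n$. All but $Cq^4\eta^{-2}\ln n$ indices $j\in[n]$ satisfy*
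$$\big|\,\mathbb E[\|g\|^2\mid\xi_j=\omega]-\mathbb E\|g\|^2\,\big|\le\eta\,\mathbb E\|g\|^2\qquad\text{for all }g\in\mathcal V,\ \omega\in\Omega .$$

*Proof.* We first bound $\max\|g\|$ for $g\in\mathcal V$. Fix $\xi$ and draw a fresh sample $\xi'$. Assign the coordinates independently and uniformly to classes $A_1,\dots,A_q$. For $I\subseteq[q]$, let $\xi^I$ equal $\xi'$ on $\bigcup_{b\in I}A_b$ and $\xi$ elsewhere. Put $z_{t,b}=\exp(\mathrm i\sum_{e\in A_b}(\xi'_e-\xi_e)y_{t,e})$. Then
$$\sum_{I\subseteq[q]}\Big(\prod_{b\in I}(-\overline{z_{b,b}})\Big)\,g(\xi^I)=0,$$
because the $t$-th term of $g$ is multiplied by $\prod_b(1-\overline{z_{b,b}}\,z_{t,b})=0$. Hence $\|g(\xi)\|\le\sum_{I\ne\emptyset}\|g(\xi^I)\|$.

Let $\mathsf N_\kappa$ be the averaging operator that keeps each coordinate with probability $\kappa$ and otherwise resamples it. Taking expectations gives the pointwise inequality
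$$\|g\|\le\sum_{I\ne\emptyset}\mathsf N_{1-|I|/q}\|g\| .$$
Iterate it $\ell=\lceil q\ln n\rceil$ times, using $\mathsf N_\kappa\mathsf N_{\kappa'}=\mathsf N_{\kappa\kappa'}$. This yields at most $2^{q\ell}$ terms, each with $\kappa\le1/n$. For such $\kappa$, the kernel of $\mathsf N_\kappa$ has density at most $(1+3\kappa)^n\le e^3$ relative to the law of $\xi$. Therefore
$$\max\|g\|\le\Lambda\,\mathbb E\|g\|,\qquad\Lambda=e^32^{q\ell},\qquad\ln\Lambda\le Cq^2\ln n .$$

Take an orthonormal basis $(g_a)$ of $\mathcal V$, and let $G_{ab}(\xi)=\langle g_a(\xi),g_b(\xi)\rangle$. Then $\mathbb E|G_{ab}|\le1$ and $|G_{ab}|\le\Lambda^2$.

Fix $\omega$, and put $Z_j=1[\xi_j=\omega]-\mathbb P(\xi_j=\omega)$. For a real unit vector $c$, the sum $Z=\sum_jc_jZ_j$ satisfies $\mathbb P(|Z|>u)\le2e^{-2u^2}$. With $u=2\sqrt{\ln\Lambda}$,
$$|\mathbb E\,ZG_{ab}|\le u+\Lambda^2\,\mathbb E\big[|Z|;|Z|>u\big]\le C\sqrt{\ln\Lambda}.$$
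Optimizing $c$ for the real and imaginary parts gives $\sum_j|\mathbb E\,Z_jG_{ab}|^2\le C\ln\Lambda$.

The squared Frobenius norms of the matrices $(\mathbb E\,Z_jG_{ab})_{a,b}$ thus sum over $j$ to at most $Cq^4\ln n$. An index $j$ has the required property if its matrix has norm at most $\eta/4$ for each of the three values of $\omega$. ∎

**Lemma A.2.** *Let $j_1,\dots,j_K$ be independent and uniform in $[m]$, and independent of $B$. An algorithm makes $q$ adaptive queries $(y,\gamma,x)\in\mathbb R^{K\times m}\times\mathbb R^K\times\mathbb R^D$. Consider the answers*
$$\text{real: }\ \Big\langle B\Phi\Big(y+\sum_r\gamma_re_{r,j_r}\Big),x\Big\rangle,\qquad\qquad\text{ideal: }\ \langle B\Phi(y,\gamma),x\rangle .$$
*If $m\ge(2Kq)^C$, the joint laws of $(j_r)_r$ and the transcript in the two experiments are within $1/100$ in total variation.*

*Proof.* First fix the $q$ queries. Let $\Sigma_r$ be the covariance of the answers when $\gamma_1,\dots,\gamma_r$ are added to $y$ and $\gamma_{r+1},\dots,\gamma_K$ remain separate arguments of $\Phi$. Thus $\Sigma_0$ is ideal and $\Sigma_K$ is real.

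Put
$$\tilde y_t=\Big(y_t+\sum_{r'<r}\gamma_{t,r'}e_{r',j_{r'}},\ \gamma_{t,r+1},\dots,\gamma_{t,K}\Big),\qquad g_\omega(\xi)=\sum_tc_te^{\mathrm i\omega\gamma_{t,r}}e^{\mathrm i\langle\xi,\tilde y_t\rangle}x_t .$$
By (2),
$$Dc^{\mathsf T}\Sigma_{r-1}c=\sum_\omega\mathbb P(\omega)\,\mathbb E\|g_\omega\|^2,\qquad Dc^{\mathsf T}\Sigma_rc=\sum_\omega\mathbb P(\omega)\,\mathbb E\big[\|g_\omega\|^2\mid\xi_{r,j_r}=\omega\big].\tag{3}$$
All the $g_\omega$ lie in one space $\mathcal V$ that does not depend on $j_r$ or $c$. Apply Lemma A.1 for each $r$. Except with probability $\delta_0=CKq^4\ln(2Km)/(m\eta^2)$ over the indices,
$$(1-\eta)^K\Sigma_0\preceq\Sigma_K\preceq(1+\eta)^K\Sigma_0.\tag{4}$$

Now let the queries be adaptive. By (3), $\ker\Sigma_0\subseteq\ker\Sigma_K$ always. A query that is redundant in the ideal experiment can therefore be answered by the same linear combination of earlier answers in both experiments. So we may assume that there are exactly $q$ queries and that $\Sigma_0$ is invertible.

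An answer vector $A$ determines the queries. Multiplying conditional densities shows that its ideal density is the $N(0,\Sigma_0)$ density for those queries, evaluated at $A$. The same holds in the real experiment wherever $\Sigma_K$ is invertible. When (4) holds and $K\eta\le1/2$, the ratio of the real to the ideal density is at least
$$\exp\big(-CK\eta\,(q+A^{\mathsf T}\Sigma_0^{-1}A)\big).$$
In the ideal experiment the indices are independent of $A$, and $\mathbb E\,A^{\mathsf T}\Sigma_0^{-1}A=q$ by Fact 2. The total variation distance is therefore at most $\delta_0+CK\eta q$. Take $\eta=c/(Kq)$. ∎

We now fix two smooth functions on $\mathbb R$:

- $\vartheta$ is odd, with $0\le\vartheta'\le1$, $\vartheta(t)=t$ for $|t|\le3$, and $\vartheta'(t)=0$ for $|t|\ge4$.
- $\nu$ is even and $[0,1]$-valued, with $\nu(t)=1$ for $|t|\le2$ and $\nu(t)=0$ for $|t|\ge3$.

Since $\nu\ge0$ and $\nu''$ is bounded, $\nu'^2\le C\nu$. Put
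$$C_\nu=\max|\nu'|\ge1,\qquad c_0=\frac1{24C_\nu^2},\qquad\lambda=\frac\tau{\sqrt s},\qquad k=\frac{c_0s}\tau .$$

**Lemma A.3.** *Let $J$ contain each element of $[D]$ independently with probability $k/D$, independently of $B$. A query $(y,x)$ with $\|x\|\le R$* probes *the indices $j$ with $|x_j|>2\lambda$. It returns the probed elements of $J$ and the number*
$$\lambda\langle1_J,x\rangle+\tfrac14\langle B\Phi(y),x\rangle .$$
*Let $\tau\le\tau_0$, $D\ge(sR/\tau)^C$ and $q_1=\lfloor c\lambda^{-2}\ln(1/\tau)\rfloor$. After $q_1$ adaptive queries, the probability that fewer than $3s$ elements of $J$ remain unprobed is at most $1/200$.*

*Proof.* Write $\psi_t=\phi(y_t)\otimes\phi(y_t)\otimes x_t$. Let $\mathsf{Tr}$ contract the first two factors, so that $\mathsf{Tr}\,\psi_t=x_t$. The numerical answer is $\langle\lambda\mathsf{Tr}^*1_J+B/4,\psi_t\rangle$.

Apply Gram–Schmidt to obtain $\hat\psi_t$, set to zero for a dependent query. By Fact 2, the numerical answers are equivalent to
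$$\langle1_J,b_t\rangle+Z_t,\qquad b_t=4\lambda\sqrt D\,\mathsf{Tr}\,\hat\psi_t,$$
where $Z_t$ is standard normal given $J$ and the past.

Let $\mathcal H$ be the space containing the vectors $\phi(y)$, and let $\mathcal U=\operatorname{span}\{\phi(y_t)\otimes x_t\}$. Every $\hat\psi_t$ lies in $\mathcal H\otimes\mathcal U$. Summing over an orthonormal basis of $\mathcal H$ gives $\sum_e\|\mathsf{Tr}(e\otimes u)\|^2=\|u\|^2$. So the squared Hilbert–Schmidt norm of $\mathsf{Tr}$ on $\mathcal H\otimes\mathcal U$ is $\dim\mathcal U\le q_1$. On every run, therefore,
$$\sum_t\|b_t\|^2\le16\lambda^2Dq_1.\tag{5}$$

Put $\ell_j=\sum_t(b_{t,j}Z_t-b_{t,j}^2/2)$. For $j\notin J$, on transcripts that do not probe $j$, the likelihood ratio of $J\cup\{j\}$ to $J$ is $e^{\ell_j}$. By (5), orthogonality of martingale increments, and Cauchy–Schwarz,
$$\frac1D\sum_j\mathbb E|\ell_j|\le4\lambda\sqrt{q_1}+8\lambda^2q_1\le1+12c\ln(1/\tau).$$
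Call $j$ *available* if $j\notin J$, $j$ is unprobed, and $e^{\ell_j}\ge\sqrt\tau$. A query probes at most $R^2/\lambda^2$ indices, and $\mathbb E|J|=k$. By Markov's inequality, for small $c$ and $\tau_0$, the expected fraction of unavailable indices is at most $0.003$.

Let $Y$ be the number of unprobed elements of $J$. Adding one element to $J$ multiplies its prior probability by at least $k/D$. Changing measure from $J\cup\{j\}$ to $J$ in the $j$-th term gives
$$3s\ge\sum_j\mathbb P(j\in J,\ j\text{ unprobed},\ Y\le3s)\ge\frac{k\sqrt\tau}D\sum_j\mathbb P(j\text{ available},\ Y<3s).$$
The right side is at least $k\sqrt\tau\,(\mathbb P(Y<3s)-0.003)$. Hence $\mathbb P(Y<3s)\le0.003+3\sqrt\tau/c_0\le1/200$. ∎

**Proof of Lemma 4.1.** Put $K=\lfloor1/\tau\rfloor$ and $N_0=\lfloor Kq_1/2\rfloor$. Let $m$ be a sufficiently large fixed power of $\lceil sR/\tau\rceil$, and let $D$ be a sufficiently large fixed power of $m$. The variables are
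$$z=(a,y,x)\in\mathbb R^{K\times m}\times\mathbb R^{K\times m}\times\mathbb R^D .$$
Independently draw $B$, indices $i_r,j_r$ uniform in $[m]$, and sets $J_r$ as in Lemma A.3, for $r\in[K]$.

*Step 1: the construction.* Write $t_r=a_{r,i_r}$, and define
$$\alpha_1=1,\qquad\alpha_{r+1}=1-\nu(t_r),\qquad p=\alpha_{K+1},$$
$$n_r=\sum_{j\in J_r}\nu(x_j/\lambda),\qquad g_r=\nu(n_r/s),\qquad P_r=\lambda^2\sum_{j\in J_r}\vartheta(x_j/\lambda)+c_0\tau^2g_r\,\vartheta(t_r/\tau).$$
The signal is
$$U=\sum_{r=1}^K\Big[\alpha_rP_r+\tau\vartheta(t_r)-\tau^2\vartheta(t_r/\tau)\Big]+6C_\nu\Big[\vartheta(t_K)-\tfrac12\vartheta(2t_K)\Big].$$

Let $\mathcal S$ consist of the vectors $\pm\Phi(y)$, $\pm\partial_v\Phi(y)$ and $\pm\partial_v\partial_{v'}\Phi(y)$, over all $y$ and all $\|v\|,\|v'\|\le1$. Put
$$\mathcal K=\operatorname{conv}(B\mathcal S),\qquad h_{\mathcal K}(x)=\max_{g\in\mathcal K}\langle g,x\rangle,\qquad H(x)=\max_{g\in\mathcal K}\big(\langle g,x\rangle-\tfrac12\|g\|^2\big).$$
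With $\gamma_r=\frac12\arcsin(\alpha_r/2)$, define the noise by
$$W_0(y,x)=\nu(H(x))\,\langle B\Phi(y),x\rangle,\qquad\chi(y)=\nu\Big(\tau^4\sum_ry_{r,j_r}^2\Big),$$
$$W=\chi(y)\,W_0\Big(y+\sum_r\gamma_re_{r,j_r},\ x\Big).$$
Set $V=U+W$. The variables $y_{r,j_r}$ are the escape coordinates.

*Step 2: a good event.* By (1), $\|\partial_{v_1}\cdots\partial_{v_l}\Phi\|^2=\mathbb E\prod_i\langle\xi,v_i\rangle^2\le C$ for unit vectors and $l\le3$. So $\operatorname{rad}\mathcal S\le C$, and $\mathcal S$ is a union of six $C$-Lipschitz images of the product of $[0,2\pi]^{Km}$ and two unit balls. Fact 3 gives $w(\mathcal S)\le CKm$, and then
$$\mathbb E\max_{g\in\mathcal K}\|g\|\le C,\qquad\mathbb E\max_{g\in\mathcal K}\|g\|_\infty\le C\big(Km+\sqrt{\ln D}\big)/\sqrt D .$$
The sets $J_r$ are disjoint and have size at most $2k$, except with probability $K^2k^2/D+Ke^{-k/3}$. So with probability at least $0.9$,
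$$\text{the }J_r\text{ are disjoint},\qquad|J_r|\le2k,\qquad\|g\|\le C\ \text{ and }\ \|g\|_\infty\le\lambda\tau\ \text{ for all }g\in\mathcal K.\tag{6}$$
The lock is the pair $(V,p)$ conditioned on (6).

*Step 3: proof of (L1).* We have $|P_r|\le8k\lambda^2+4c_0\tau^2\le12c_0\tau$.

The derivatives of $g_r$ vanish unless $n_r\le3s$. In that region, $\|\nabla n_r\|^2\le Cn_r/\lambda^2\le Cs/\lambda^2$ and $\|\nabla^2n_r\|\le C/\lambda^2$. Hence $\|\nabla g_r\|\le C/\tau$ and $\|\nabla^2g_r\|\le C/\tau^2$.

Each of the $K$ summands of $U$ thus has value $O(\tau)$, squared gradient norm $O(k\lambda^2+\tau^2)=O(\tau)$, and Hessian $O(1)$. Each variable occurs in at most two summands, and $K\tau\le1$. So $U$ is $C$-regular. The function $p$ is clearly $C$-regular.

The gradient of $H$ is the Euclidean projection onto $\mathcal K$. It is therefore $1$-Lipschitz and takes values in $\mathcal K$. Also $\max(0,h_{\mathcal K}-C)\le H\le h_{\mathcal K}$.

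Where $H\le4$, we have $h_{\mathcal K}\le C$. By the definition of $\mathcal S$, the function $\langle B\Phi(y),x\rangle$ and its first two derivatives are bounded there. Thus $W_0$ is $C$-regular, and $\|\nabla_xW_0\|_\infty\le C\lambda\tau$.

Each $\gamma_{r+1}$ is a fixed smooth function of its own variable $t_r$. So the shift of $y$ has bounded first and second derivatives. Finally, $\chi$ is $C$-regular and $\|\nabla\chi\|\le C\tau^2$. This proves (L1).

*Step 4: proof of (L2).* If $p<1$, then $|t_K|<3$. Let $r$ be the least index with $|t_r|<3$, so that $\alpha_r=1$.

Suppose first that $g_r<1$. Then $n_r>2s$, so some set $I\subseteq J_r$ of size $s$ has $|x_j|<3\lambda$ for all $j\in I$. For these $j$, using $\tau^2/(s\lambda)=\lambda$,
$$\frac{\partial(V+\beta p)}{\partial x_j}\ge\lambda-4c_0C_\nu^2\lambda-C\lambda\tau\ge\lambda/2 .$$
The vector $v=1_I/\sqrt s$ gives a derivative of at least $\tau/2$, and $|\langle v,z\rangle|\le3\tau$.

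Suppose now that $g_r=1$. Then
$$\frac{\partial(U+\beta p)}{\partial t_r}=\tau-(1-c_0)\tau\,\vartheta'(t_r/\tau)+\begin{cases}-\nu'(t_r)P_{r+1},&r<K,\\6C_\nu\big(1-\vartheta'(2t_K)\big)-\beta\nu'(t_K),&r=K.\end{cases}$$
If $|t_r|\le2$, then $\nu'(t_r)=0$, and this is at least $c_0\tau$. If $2<|t_r|<3$, both $\vartheta'$ terms vanish, and it is at least $\tau/2$.

It remains to account for $W$. If $r=K$, or if $\tau^4\sum_{r'}y_{r',j_{r'}}^2\ge3$, then $\partial W/\partial t_r=0$. In that case take $v$ to be the coordinate vector of $t_r$.

Otherwise let $v$ have entry $1$ at $t_r$ and entry $-d\gamma_{r+1}/dt_r$ at $y_{r+1,j_{r+1}}$. The argument of $W_0$ has zero derivative along $v$. Only $\chi$ contributes, so $|\partial_vW|\le C\tau^2$. Since $U$ and $p$ do not depend on $y$, we get $\partial_v(V+\beta p)\ge c_0\tau/2$. Moreover $\|v\|\le C$ and $|\langle v,z\rangle|\le C\tau^{-2}$. Normalizing $v$ proves (L2).

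*Step 5: reduction to ideal noise.* Until the last line of the proof, we do not condition on (6).

In Game 1, answers are computed with both cutoffs, $\chi$ and $\nu(H)$, replaced by $1$. The true game agrees with Game 1 until a query makes a cutoff differ from $1$.

Given all indices and sets, the answers in Game 1 are adaptive linear measurements of $B$. Let $\Pi$ project onto the span of those made before a query $x$. By Fact 2 and Jensen's inequality,
$$\mathbb E\,h_{\mathcal K}(x)\le CR\,\mathbb E\|\Pi B\|_F+R\,w(\mathcal S)/\sqrt D\le CR\big(\sqrt{N_0}+Km\big)/\sqrt D .$$
So, except with probability $0.001$, every query in Game 1 has $H(x)\le2$.

In Game 2, the answer is $U+\langle B\Phi(y,\gamma),x\rangle$. Apply Lemma A.2 given $(i_r,J_r)_r$. It shows that Games 1 and 2 are within $0.01$ in total variation, jointly with the indices and sets.

In Game 2 the $j_r$ are independent of the queries, so $\mathbb E\sum_ry_{r,j_r}^2\le R^2/m$ for each query. Thus $\chi=1$ at all queries, except with probability $0.001$.

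*Step 6: proof of (L3).* Up to reordering coordinates,
$$\Phi(y,\gamma)=\Phi(y,\gamma_{<r})\otimes\Phi(\gamma_r)\otimes\cdots\otimes\Phi(\gamma_K),$$
where a scalar factor has entries $(\cos^2,\ \cos\sin,\ \sin\cos,\ \sin^2)$.

Let $B_r$ be the block of columns that uses the second entry of $\Phi(\gamma_r)$ and the first entry of every later factor. These blocks are disjoint. The block $B_r$ contributes nothing when $\gamma_r=0$.

We simulate Game 2 in stages. In stage $r$, the simulator knows $(i_{r'},J_{r'},B_{r'})$ for $r'<r$, and all columns outside the blocks. It answers each query on the presumption that
$$|t_{r'}|\le3\tau\qquad\text{for all }r'\ge r.\tag{7}$$
Under (7), we have $p=0$ and $\alpha_{r'}=\gamma_{r'}=0$ for $r'>r$. The terms $\tau\vartheta(t_{r'})-\tau^2\vartheta(t_{r'}/\tau)$ with $r'\ge r$ vanish, as does the last bracket of $U$. Since $\cos\gamma_r\sin\gamma_r=\alpha_r/4$, the answer is a known quantity plus
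$$\alpha_r\Big[P_r+\tfrac14\langle B_r\Phi(y,\gamma_{<r}),x\rangle\Big].\tag{8}$$

While at least $3s$ elements of $J_r$ remain unprobed in this stage, $g_r=0$. The difference $P_r-\lambda\langle1_{J_r},x\rangle$ then depends only on the probed elements. So one query to the oracle of Lemma A.3 evaluates (8).

The stage ends at the first query that leaves fewer than $3s$ elements unprobed. The simulator then receives $(i_r,J_r,B_r)$ and uses them to evaluate (8). We stop if stage $K$ ends.

At a query in stage $r$, the indices $i_{r'}$ with $r'\ge r$ are uniform given the past. So (7) fails at some query with probability at most $N_0R^2/(9\tau^2m)\le0.001$.

The pair $(J_r,B_r)$ is independent of the history before stage $r$. By Lemma A.3, that stage ends within $q_1$ queries with probability at most $1/200$. Ending all stages within $N_0$ queries requires at least $K/2$ such short stages. By Markov's inequality, this has probability at most $0.01$.

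Outside these events, the simulation equals Game 2 and every query has $p=0$. Adding the error terms, the true game reaches $p>0$ with probability at most $0.023$. After conditioning on (6), this probability is below $1/20$. ∎

### A.5 Proof of Lemma 4.2

*The construction.* Take a complete binary tree with leaves $1,\dots,M$ in left-to-right order. For $i<M$, call the lowest common ancestor of leaves $i$ and $i+1$ *node $i$*, and let $l(i)\in[h]$ be its height. Put $l(M)=h+1$.

Write $u=(u_1,\dots,u_{h+1})$ with $u_l\in\mathbb R^{m_0}$. For $i\in[M]$, draw independent locks $(V_i,p_i)$ and independent uniform vectors $\theta_i\in\{\pm m_0^{-1/2}\}^{m_0}$. Set
$$A_i=\langle\theta_i,u_{l(i)}\rangle-\tfrac12\langle u_{l(i)}\rangle .$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the ramps
$$r_{a,b}(t)=\int_t^\infty\psi(t'-a+1)\,\psi(b+1-t')\,dt',\qquad r_\infty(t)=-\int_{-\infty}^t\psi(t')\,dt' .$$
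The ramp $r_{a,b}$ is nonincreasing, is constant for $t\le a-1$, has slope $-1$ on $[a,b]$, and takes values in $[0,b-a+2]$.

Put $w_l=2^{l/2}$, $b_0=2C_1+6$ and $b_l=2b_{l-1}+2w_l+1$, so that $b_l\le C2^l$. Attach to leaf $i$ the function
$$C_1+V_i(z)+p_i(z)\,r_{-3,1}(A_i).$$
For node $i$ at height $l$, put $\psi_i=\psi(A_i/w_l-1)$ and attach
$$F_i=(1-\psi_i)(F_{\rm left}+b_{l-1})+\psi_iF_{\rm right}+r_{1,2w_l}(A_i).$$
By induction, a function at height $l$ takes values in $[0,b_l]$. Finally, set
$$F=F_{\rm root}+r_\infty(A_M)+\tfrac14\sum_{l=1}^{h+1}\langle u_l\rangle .$$

*Proof of (T1).* Differentiate along a line whose unit direction has $u_l$-component of norm $\epsilon_l$. Where $\psi_i$ is not locally constant, $\langle u_l\rangle\ge2A_i\ge2w_l$. So the first two derivatives of $\psi_i$ are at most $C\epsilon_l/w_l$ and $C\epsilon_l^2/w_l^2$.

Let $D_l$ and $H_l$ bound the first and second derivatives of the functions at height $l$, the latter almost everywhere. Then $D_0,H_0\le C$, and
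$$D_l\le D_{l-1}+Cw_l\epsilon_l,\qquad H_l\le H_{l-1}+C\epsilon_l^2+C\epsilon_lD_{l-1}/w_l .$$
Since $\sum_l\epsilon_l^2\le1$, we get $D_h\le C\sqrt M$ and
$$H_h\le C+C\sum_l2^{-l/2}\epsilon_l+C\sum_{k<l}2^{(k-l)/2}\epsilon_k\epsilon_l\le C .$$
The remaining terms of $F$ are $C$-smooth and $C\sqrt{h+1}$-Lipschitz. Also, $\nabla_zF$ is a convex combination of leaf gradients, so it is bounded by $C$.

For the last claim, let a dot denote the operator $\langle u,\nabla_u\rangle$. Then $\dot A_i=A_i+1/(2\langle u_{l(i)}\rangle)$. Hence $|\dot\psi_i|\le C$, and the dot of a ramp at height $l$ is $O(w_l)$. By induction, $|\dot F_{\rm root}|\le C\sum_lb_l\le CM$. Each of $r_\infty(A_M)$ and $\langle u_l\rangle$ differs from its dot by $O(1)$. This proves (T1).

*Proof of (T2).* Walk down from the root. At node $i$ of height $l$, go left if $A_i<w_l$, go right if $A_i>2w_l$, and otherwise stop.

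Suppose the walk stops at node $i$. Locally, $F$ depends on $u_l$ only through $F_i+\frac14\langle u_l\rangle$, and $F_i$ depends on $u_l$ only through $A_i$. There are three contributions to $\partial F_i/\partial A_i$:

- The switch contributes at most $0$, because $F_{\rm right}\le F_{\rm left}+b_{l-1}$.
- Leaf $i$ contributes at most $0$.
- The ramp contributes $-1$.

Since $\partial_{\theta_i}A_i\ge1/2$, we get $\partial_{\theta_i}F\le-1/2+1/4=-1/4$.

Suppose instead that the walk reaches leaf $i$. If $p_i(z)<1$, apply (L2) with $\beta=r_{-3,1}(A_i)$.

If $p_i(z)=1$, put $l=l(i)$ and $\hat u=u_l/\langle u_l\rangle$. Either $i=M$, or the walk went left at node $i$. In both cases,
$$\nabla_{u_l}F=-\kappa\,(\theta_i-\hat u/2)+\hat u/4,$$
where $\kappa\ge0$ is minus the sum of two ramp slopes, and $\kappa\ge1$ whenever $A_i\ge-3$.

If $\kappa\ge1$, the inner product with $-\theta_i$ is at least $1/4$. Otherwise $A_i<-3$, so $\langle u_l\rangle>2$, $\|\hat u\|^2>3/4$ and $\langle\theta_i,\hat u\rangle<1/2$. The inner product with $\hat u$ is then at least $3/16-\kappa/8\ge1/16$.

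*Proof of (T3).* We simulate $F$ in phases. In phase $i$, the simulator knows the locks and vectors with index below $i$. It answers on the presumption that $A_{i'}\le0$ for all $i'\ge i$.

Under this presumption, $F>0$. The switches and node ramps with index at least $i$ are constant. Each leaf $i'>i$ has weight zero, because it lies to the right of node $i'-1$. So while $p_i(z)=0$, one value of $V_i$ determines the answer.

At the first query with $p_i(z)>0$, the simulator receives lock $i$ and $\theta_i$, answers the query, and ends the phase. We stop if phase $M$ ends.

The vectors $\theta_{i'}$ with $i'\ge i$ are independent of a query made in phase $i$. By Hoeffding's inequality, the presumption ever fails with probability at most $NMe^{-m_0/8}\le0.01$.

By (L3), each phase ends within $N_0$ queries with probability at most $1/20$. Ending all phases within $N$ queries requires at least $M/2$ such phases, which has probability at most $0.1$. ∎

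### A.6 Proof of Theorem 4.3

Take $F$ from Lemma 4.2 with $R=M\tau^{-4}$. We choose $M$ and $\tau$ at the end so that
$$(h+1)m_0\le s/\tau^2.\tag{9}$$

*Step 1: unrestricted queries.* Write $X=(u,z)$ and $\tilde F(X)=F(\kappa_0u,z)$. Put $E(X)=\tilde F(X)-\langle\nabla\tilde F(X),X\rangle$. By (T1), $|E|\le C_2R$ on the ball $\|X\|\le R$, where $C_2$ does not depend on $\kappa_0$. Fix $\kappa_0=16(C_2+1)$, and define
$$\sigma=\sqrt{1+\|X\|^2/R^2},\qquad\bar X=X/\sigma,\qquad G(X)=\sigma\,\tilde F(\bar X).$$
Since $\|\bar X\|<R$, any query to $G$ is answered by one query to $F$ with $\|z\|\le R$. Differentiation gives
$$\nabla G(X)=\nabla\tilde F(\bar X)+E(\bar X)\,\bar X/R^2.\tag{10}$$
The map $X\mapsto\bar X$ is $1$-Lipschitz, and $E$ is $CR$-Lipschitz on the ball. So $G$ is $C$-smooth. The last term of (10) has norm at most $C_2$, so $\|\nabla G\|\le C\sqrt M$ and $\|\nabla_zG\|\le C$.

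By (9), we always have $\|\nabla G\|_{(s)}\ge\tau\|\nabla_uG\|$. In the first case of (T2), the choice of $\kappa_0$ gives $\|\nabla_uG\|\ge1$. In the second case, (10) gives
$$\langle\nabla_zG,v\rangle\ge c_1\tau-C_1C_2\tau^{-2}/R\ge c_1\tau/2$$
for a $2s$-sparse vector $v$ of norm at most one. Hence, at every point,
$$\|\nabla G\|_{(s)}\ge c\tau\,(1+\|\nabla G\|).\tag{11}$$

*Step 2: excluding early stationary points.* Add variables $\zeta\in\mathbb R^{D'}$ with $D'=1600N$. Draw $w\sim N(0,I/D')$ independently, and put
$$Z(\zeta)=\langle w,\zeta\rangle+\tfrac14\langle\zeta\rangle,\qquad\varphi(t)=\int_0^t\psi(1+t'/M)\,dt',\qquad f_0=\varphi(G+Z).$$
Here $\varphi(t)=t$ for $t\ge0$, $\varphi\ge-M$, $0\le\varphi'\le1$ and $|\varphi''|\le C/M$.

With probability at least $0.9$, we have $3/4\le\|w\|\le2$, and hence $1/2\le\|\nabla Z\|\le3$ everywhere. On this event:

- $f_0$ is $C_3$-smooth and $C\sqrt M$-Lipschitz, and $f_0(0)-\inf f_0\le CM$.
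- By (11), $\|\nabla f_0\|_{(s)}\ge c_3\tau\|\nabla f_0\|$ everywhere.
- If $\|\nabla f_0\|<1/2$ at a point, then $G<0$ or $Z<0$ there.

Consider an algorithm with fewer than $N$ queries, and count its output as one more query. Given $w$, (T3) shows that it queries a point with $G<0$ with probability at most $0.11$.

Given $G$, its answers are functions of adaptive linear measurements of $w$. By Fact 2, the projection of $w$ onto the span of the queries has norm at most $1/4$, except with probability $16N/D'=0.01$. In that case $Z\ge0$ at every query.

After conditioning on $3/4\le\|w\|\le2$, the output has $\|\nabla f_0\|<1/2$ with probability at most $0.12/0.9<2/3$.

*Step 3: scaling.* Set $\tau=\sqrt\rho/c_3$, and let $M$ be the largest power of two not exceeding $c_4T$, for a small absolute constant $c_4$. Define
$$f(x)=\frac{9C_3\varepsilon^2}L\,f_0\Big(\frac{Lx}{3C_3\varepsilon}\Big).$$
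Then $f$ is $L$-smooth and $\sqrt{L\Delta}$-Lipschitz, has initial gap at most $\Delta$, and satisfies Assumption 1. An $\varepsilon$-stationary point of $f$ corresponds to $\|\nabla f_0\|\le1/3$.

We have $(h+1)m_0\le C\ln T\,(\ln T+\ln(s/\rho))$. So (9) holds when $\rho\le\rho_0$ and $\ln T\le c\sqrt{s/\rho}$. The total number of variables is at most $(sT/\rho)^C$, and unused variables pad it to $d$. Therefore
$$Q\ge N=MN_0/2\ge c\,s\rho^{-3/2}\log(1/\rho)\,T.\qquad∎$$
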